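\documentclass[prb]{revtex4}

\usepackage{amsmath,amssymb}

\def\Tr{\mathop{\rm Tr}\nolimits}
\def\ad{\mathop{\rm ad}\nolimits}
\def\const{{\rm const}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\vp{\varphi}
\def\C{\mathbb{C}}
\def\cH{{\cal H}}
\def\cM{{\cal M}}
\def\cC{{\cal C}}
\def\cL{{\cal L}}

\begin{document}

\title{Dyson--Maleev representation of the orthogonal and symplectic sigma-models:\\
An eighth-order action and its optimality under charge conservation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the Dyson--Maleev parameterization, the unitary nonlinear sigma-model
becomes a matrix $\phi^4$ theory. We study how much of this simplification
survives in the orthogonal and symplectic classes. We construct a polynomial
parameterization with no vertices of order higher than eight, whose Jacobian
is generated by ghosts with a quartic vertex. We prove that eight is the
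lowest possible order among polynomial parameterizations which conserve the
charge of every replica, once there are at least two retarded and two advanced
replicas. Without assuming charge conservation, we further show that no
parameterization given by a size-independent matrix formula produces a quartic
action, and that none combines an action of bounded order with a trivial
Jacobian, even in the replica or Keldysh limit. All results are perturbative,
and the lower bounds refer to changes of variables without auxiliary fields.
\end{abstract}

\maketitle

\section{Introduction}

While the action of a nonlinear $\sigma$-model is at most quadratic in the
field $Q$, solving the constraint $Q^2=1$ usually generates infinitely many
vertices \cite{Wegner,Efetov}. The unitary symmetry class is an exception.
There one may write
\be
  Q=\begin{pmatrix} 1-b\bar b/2 & b-b\bar bb/4\\
                    \bar b & -1+\bar bb/2\end{pmatrix},
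\label{DM}
\ee
which makes the action quartic and has unit Jacobian. This analogue of the
Dyson--Maleev representation of spin operators \cite{DM} was applied to a
replica $\sigma$-model by Gruzberg, Read and Sachdev \cite{GRS}. Ivanov and
Skvortsov \cite{IS06} arrived at it through a cancellation of vertices in the
Keldysh $\sigma$-model for driven random matrices \cite{Skvortsov}, and used
it to compute the energy-diffusion constant to four loops.

Ref.~\onlinecite{IS06} leaves open the extension to the orthogonal and
symplectic classes, where $Q$ obeys an additional linear constraint. In a later
paper \cite{IS08}, the same authors extended Eq.~(\ref{DM}) to the classes C
and D. They suggested, without proof, that it has no orthogonal or symplectic
counterpart. M\"uller-Hill \cite{MH} proved the nonperturbative validity of the
representation for the corresponding Hermitian symmetric spaces, in the case
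without supersymmetry. Polynomial formulations with additional fields are known
for flag manifolds and for Grassmannians of isotropic planes \cite{ABW,BK}.
All these target spaces carry an invariant complex structure. The orthogonal
and symplectic targets in general do not.

In the present paper we show that these two classes do admit a polynomial
parameterization,
\be
  Q=\Lambda\, e^{W_+/2}\, e^{W_-}\, e^{W_+/2},\qquad W_\pm^3=0 ,
\label{main}
\ee
in which the action has order {\it eight}. Our main result is that this order
cannot be lowered by any polynomial parameterization which conserves the charge
of each replica (or of each time argument, in the Keldysh theory), provided
that there are at least two retarded and two advanced replicas.

The obstruction comes from the asymmetry of Eq.~(\ref{DM}), which puts the
cubic term into one of the two off-diagonal blocks. If the order is less than
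eight, such a choice has to be made for every pair of a retarded and an
advanced index, and pairs with a common index must make the same choice.
The linear constraint reverses the choice, which gives a contradiction.

We also consider parameterizations which need not conserve charge but are given
by one matrix formula for all sizes. None of them gives a $\phi^4$ theory, and
none has both an action of bounded order and a trivial Jacobian. Thus neither
the quartic action nor the flat measure of Eq.~(\ref{DM}) can be kept in a
polynomial formula for these classes.

Section \ref{section-model} defines the model and the admissible
parameterizations. The construction (\ref{main}) is given in Section
\ref{section-eight}, and the matching lower bound is proven in Section
\ref{section-bound}. Section \ref{section-formulas} treats arbitrary matrix
formulas, and Section \ref{section-discussion} discusses the limits of the
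results. The more technical proofs are collected in the Appendices.

\section{Sigma-model and its parameterizations}
\label{section-model}

Let $\cH$ be the complex space with the basis $e_a$,
$a=\pm1,\dots,\pm(n+m)$. The label $|a|$ is a replica or a discretized time.
It is {\it retarded} if $|a|\le n$ and {\it advanced} otherwise, and the
diagonal matrix $\Lambda$ has entries $\Lambda_a=1$ and $-1$, respectively. The
sign of $a$ is the particle--hole index, $\tau_3e_a=({\rm sign}\,a)e_a$.

The space $\cH$ carries a bilinear form such that $(e_a,e_c)\ne0$ exactly when
$c=-a$. For fermionic fields, it is antisymmetric in the orthogonal class and
symmetric in the symplectic class. We treat both cases together. The adjoint
with respect to this form is denoted by $M^t$, so that
$(M^t)_{aa}=M_{-a,-a}$. Perturbation theory involves only the complexified
target manifold
\be
  \cM=\{U^{-1}\Lambda U:\ U^tU=1\}
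     =\{Q:\ Q^2=1,\ Q^t=Q,\ \Tr Q=\Tr\Lambda\},
\ee
which is smooth and connected.

The action is a combination of the terms
\be
  S_{\rm E}=\Tr{\cal E}Q,\qquad
  S_\vp=\Tr[\vp,Q]^2,\qquad
  S_\nabla=\Tr(dQ)^2 .
\ee
The energy operator ${\cal E}$ commutes with $\Lambda$ and $\tau_3$. The term
$S_\vp$ describes a time-dependent perturbation \cite{Skvortsov,IS06}. Here
$\vp$ is an arbitrary diagonal matrix with $\vp^t=\vp$ (for a perturbation odd
under time reversal, $\vp^t=-\vp$ throughout). The term $S_\nabla$ is the
gradient term of a disordered medium, with $d$ standing for a spatial
derivative. We call $S_\vp$ and $S_\nabla$ the {\it kinetic terms}.

A {\it parameterization} is a formal power series
\be
  Q(W)=\Lambda\bigl(1+W+O(W^2)\bigr),\qquad Q^2=1,\qquad Q^t=Q,
\label{param}
\ee
defined on the linear space of fields
\be
  W^t=-W,\qquad \Lambda W=-W\Lambda .
\label{fields}
\ee
Any system of coordinates centered at $\Lambda$ takes this form after a linear
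change of variables. The {\it order} of a term in the action is its total
degree in $W$ and $dW$, and may be infinite. For $S_\vp$ we take the supremum
over $\vp$, since the same parameterization should serve for every time
dependence.

A parameterization {\it conserves charge} if
\be
  Q(hWh^{-1})=hQ(W)h^{-1}
  \qquad\text{for all diagonal $h$ with $h^th=1$.}
\label{charge}
\ee
This holds for every parameterization $\Lambda f(W)$ of the type classified in
Ref.~\onlinecite{IS06}, and for any other one built from products of $W$,
$\Lambda$ and $\tau_3$. It also allows traces and coefficients which depend
arbitrarily on the replica labels.

The Jacobian $J(W)$ is the square root of the determinant of the metric
$S_\nabla$, normalized by $J(0)=1$.

\section{Eliminating vertices of order higher than eight}
\label{section-eight}

Introduce the charge of the retarded sector,
\be
  Z=\tau_3(1+\Lambda)/2,\qquad Z^t=-Z .
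\ee
Its eigenspaces $\cH_+$, $\cH_0$, $\cH_-$ consist of retarded particles, all
advanced states, and retarded holes. We say that a matrix $M$ has {\it grade}
$k$ if $[Z,M]=kM$. The possible grades are $-2,\dots,2$, and they are preserved
by $M\mapsto M^t$. Matrices of odd grade anticommute with $\Lambda$, and those
of even grade commute with it. (Gradings of this kind are classical in the
theory of symmetric spaces \cite{BdS}.) Every field therefore splits as
$W=W_++W_-$, where $W_\pm$ have grades $\pm1$, satisfy Eq.~(\ref{fields}), and
obey $W_\pm^3=0$.

\medskip
\noindent{\bf Theorem 1.} {\it Equation (\ref{main}) is a charge-conserving
polynomial parameterization of degree at most six. In this parameterization,
$S_{\rm E}$ has order at most four, and both kinetic terms have order at most
eight. The Jacobian is
\be
  J=\det\Bigl(1+\tfrac18\ad_{W_-}\ad_{W_+}\Bigr),
\label{J}
\ee
where $\ad_M=[M,\,\cdot\,]$ and the determinant is taken on the fields of grade
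one. If $n=1$, then $S_\nabla$ has order at most four.}
\medskip

Indeed, the matrix $U=e^{W_-/2}e^{W_+/2}$ satisfies $U^tU=1$. Moving $\Lambda$
to the left in $U^{-1}\Lambda U$ gives Eq.~(\ref{main}), so both constraints on
$Q$ hold. Charge is conserved because $Z$ is diagonal.

Each exponential in Eq.~(\ref{main}) is a polynomial of degree at most two.
Hence every monomial of $Q$ contains at most two factors $W_-$. The matrices
$\Lambda$, ${\cal E}$ and $\vp$ have grade zero, and a matrix of nonzero grade
is traceless. A nonvanishing vertex must therefore contain equally many factors
of grades $1$ and $-1$. This leaves at most $2+2$ factors in $S_{\rm E}$ and at
most $4+4$ in the kinetic terms. The last two statements of the theorem are
proven in Appendix \ref{A:Jacobian}, where the vertices of $S_\nabla$ are also
listed.

For calculations one may put $W_+=b-b^t$ and $W_-=\bar b^t-\bar b$, with
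unconstrained blocks $b:\cH_0\to\cH_+$ and $\bar b:\cH_+\to\cH_0$. In terms of
$F=U^{-1}(1-\Lambda)/2$,
\be
  Q=1-2FF^t,\qquad
  F=\frac{1-\Lambda}{2}-\frac{b+\bar b^t}{2}
    -\frac{b^t\bar b^t}{4}+\frac{b\,b^t\bar b^t}{16}.
\ee
The Jacobian (\ref{J}) is generated by anticommuting fields $c$ and $\bar c$,
which have the same matrix structure as $W_+$ and $W_-$, with the action
\be
  S_{\rm gh}=\Tr\bar c\,\bigl(c+\tfrac18[W_-,[W_+,c]]\bigr).
\label{ghost}
\ee
The numbers of internal, external and Jacobian vertices are thus all finite.

In the unitary class one may take $Z=\Lambda/2$. Then $W_\pm^2=0$, and
Eq.~(\ref{main}) reduces to Eq.~(\ref{DM}). That choice is not available here,
since $\Lambda^t=+\Lambda$.

\section{Lower bound on the order of the vertices}
\label{section-bound}

\noindent{\bf Theorem 2.} {\it Let $n,m\ge2$. Consider a charge-conserving
parameterization for which $S_\nabla$ is a polynomial (in particular, any
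charge-conserving polynomial parameterization). Then both $S_\nabla$ and
$S_\vp$ have order at least eight.}
\medskip

Suppose that one of the kinetic terms has order less than eight. We derive a
contradiction in four steps.

\medskip
{\it Restriction to three indices.}
Let $I=\{a_0,a_1,a_2\}$, where $a_1$ and $a_2$ belong to the sector opposite to
that of $a_0$, and $|a_1|\ne|a_2|$. Keep only the entries of $W$ in the blocks
$I\times I$ and $(-I)\times(-I)$. Four independent variables remain:
\be
  z_i=-W_{a_ia_0}/2,\qquad \bar z_i=W_{a_0a_i}/2,\qquad i=1,2 .
\ee
We write $\rho_i=z_i\bar z_i$.

Such a field commutes with every $h$ in Eq.~(\ref{charge}) which is constant on
$I$, and hence so does $Q$. Thus $Q$ consists of a block $Q_I$, its adjoint on
$-I$, and $1\times1$ blocks, which are constant because $Q^2=1$. The $3\times3$
matrix
\be
  P=(1+\Lambda_{a_0}Q_I)/2
\ee
is a projector of rank one, and
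\be
  S_\nabla=8\Tr(dP)^2,\qquad S_\vp=8\Tr[\vp_I,P]^2 ,
\ee
where $\vp_I$ is an arbitrary diagonal $3\times3$ matrix. Number the rows by
$0,1,2$ and put
\be
  \mu_i=P_{ii},\qquad A_i=(dP\,P)_{ii},\qquad B_i=(P\,dP)_{ii} .
\ee
Then
\be
  \mu_0+\mu_1+\mu_2=1,\qquad P_{ij}P_{ji}=\mu_i\mu_j,\qquad A_i+B_i=d\mu_i .
\label{relations}
\ee
For $i=1,2$ we have $P_{i0}=z_i+\dots$ and $P_{0i}=\bar z_i+\dots$, so the
series $\mu_i$ starts with $\rho_i$. By charge conservation, it depends only on
$\rho_1$ and $\rho_2$.

\medskip
{\it The diagonal of $P$ is quadratic.}
Let $\Pi_i$ be the diagonal matrix units. By Eq.~(\ref{charge}), the variation
$\delta_iP=[\Pi_i,P]$ is produced by a variation of $W$ which is linear in $W$.
Substituting these variations into the bilinear form associated with the
polynomial $S_\nabla$, we find that
\be
  \Tr(\delta_iP\,\delta_jP)=2(\mu_i\mu_j-\delta_{ij}\mu_i),\qquad
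  \Tr(dP\,\delta_iP)=B_i-A_i
\label{Killing}
\ee
are polynomials.

It follows that $\mu_1^2=(\mu_0\mu_1)(\mu_1\mu_2)/(\mu_0\mu_2)$ is a rational
function. Since $\mu_1^2-\mu_1$ is a polynomial, $\mu_1$ is rational too. Being
a root of a monic equation with polynomial coefficients, it is a polynomial.
The same applies to $\mu_2$. By Eqs.~(\ref{relations}) and (\ref{Killing}), all
$A_i$ and $B_i$ are then polynomials.

The expression $16(\mu_i^2-\mu_i)$ is obtained from $S_\nabla$ by putting
$dP=\delta_iP$, and from $S_\vp$ by putting $\vp_I=\Pi_i$. By our assumption,
its degree is less than eight. Hence $\mu_i$ has degree at most three in the
fields. As it depends only on $\rho_1$ and $\rho_2$,
\be
  \mu_1=\rho_1,\qquad \mu_2=\rho_2,\qquad \mu_0=1-\rho_1-\rho_2 .
\ee

\medskip
{\it Cancellation of a pole.}
Write $P=qp^T$ with $p^Tq=1$. Then $dP=up^T+qv^T$, where $u=dP\,q$ and
$v^T=p^TdP$. The identity $P\,dP\,P=0$ gives $p^Tu=v^Tq=0$. Since
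$A_i=u_ip_i$, $B_i=q_iv_i$ and $\mu_i=q_ip_i$, we obtain
\be
  \frac12\Tr(dP)^2=v^Tu
  =\frac{A_0B_0}{1-\rho_1-\rho_2}+\frac{A_1B_1}{\rho_1}+\frac{A_2B_2}{\rho_2}.
\ee
The left-hand side is a polynomial in the fields and their differentials.
Therefore the irreducible polynomial $1-\rho_1-\rho_2$ divides
$\rho_1\rho_2A_0B_0$, and so
\be
  1-\rho_1-\rho_2\quad\text{divides $A_0$ or $B_0$.}
\label{divides}
\ee

\medskip
{\it Orientation of the pairs of indices.}
Take indices $a$ and $c$ from opposite sectors, and keep only the entries of
$W$ on $\{a,c\}$ and $\{-a,-c\}$. With $P^{(a)}=(1+\Lambda_aQ)/2$, define
\be
  \rho=-W_{ac}W_{ca}/4,\qquad
  A_{ac}=(dP^{(a)}P^{(a)})_{aa},\qquad
  B_{ac}=(P^{(a)}dP^{(a)})_{aa}.
\ee
Since $n,m\ge2$, there is a triple $I$ with $a_0=a$ and $a_1=c$. Setting
$z_2=\bar z_2=0$ in (\ref{divides}) shows that $1-\rho$ divides $A_{ac}$ or
$B_{ac}$. It cannot divide both, because their sum is $-d\rho$. We draw an
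arrow $a\to c$ if it divides $A_{ac}$. The arrows obey three rules.
\begin{itemize}
\item[(i)]
{\it Exactly one of $a\to c$ and $c\to a$ holds.} On the block $\{a,c\}$ we
have $P^{(c)}=1-P^{(a)}$, whence $dP^{(c)}P^{(c)}=-P^{(a)}dP^{(a)}$. This
$2\times2$ matrix is traceless, so $A_{ca}=B_{ac}$.
\item[(ii)]
{\it The arrows at a given index are all outgoing or all incoming.} For
$|c|\ne|c'|$, the pairs $\{a,c\}$ and $\{a,c'\}$ inherit the same alternative
from (\ref{divides}). The pairs $\{a,c\}$ and $\{a,-c\}$ are compared through
such a $c'$.
\item[(iii)]
{\it One has $(-a)\to(-c)$ if and only if $c\to a$.} The pairs $\{a,c\}$ and
$\{-a,-c\}$ involve the same fields and the same $\rho$. The constraint $Q^t=Q$
gives $(dP^{(a)}P^{(a)})^t=P^{(a)}dP^{(a)}$, so $A_{-a,-c}=B_{ac}$.
\end{itemize}
Every retarded index is joined to every advanced one. By (i) and (ii), either
all arrows point from the retarded sector to the advanced sector, or all point
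the other way. Both possibilities contradict (iii), since $a$ and $-a$ lie in
the same sector. This proves Theorem 2.

In the Keldysh theory, $\vp$ takes equal values on the retarded and advanced
indices with the same time. The bound remains valid with this restriction as
soon as there are four time points: the argument is then applied to the
retarded indices at two times and the advanced indices at two other times.

\section{Arbitrary matrix formulas}
\label{section-formulas}

We now drop charge conservation. Instead, we require that the parameterization
have the same form for any number $r$ of replicas or time points.

Let $\cH=\cH_{\rm int}\otimes\C^r$, with the standard symmetric form on $\C^r$.
The internal space $\cH_{\rm int}$ carries a nondegenerate symmetric or
antisymmetric form and a traceless self-adjoint involution, which defines
$\Lambda$. The model of Section \ref{section-model} with $n=m=r$ has
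$\dim\cH_{\rm int}=4$, but we allow any dimension. In this section,
$\vp=1\otimes\vp_0$ with diagonal $\vp_0$.

Choose a basis $s_\alpha$ of the internal matrices anticommuting with
$\Lambda$, such that $s_\alpha^t=\pm s_\alpha$. Then
$W=\sum_\alpha s_\alpha\otimes X_\alpha$, where each $X_\alpha$ is an arbitrary
antisymmetric or symmetric $r\times r$ matrix. A {\it matrix formula} is a
series
\be
  Q=\sum_{j\ge0}\ \sum_{\alpha_1,\dots,\alpha_j}
  C_{\alpha_1\dots\alpha_j}\otimes X_{\alpha_1}\cdots X_{\alpha_j},
\label{formula}
\ee
with internal matrices $C_{\alpha_1\dots\alpha_j}$ independent of $r$, which is
a parameterization for every $r$. This covers all expressions made of products
of the blocks of $W$, their transposes, and constant internal matrices.

For such a formula, $\ln J$ is a sum of terms containing one or two traces over
$\C^r$. In the replica and Keldysh theories, the terms proportional to
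$\Tr1=r$ are discarded. Accordingly, we call the Jacobian {\it trivial} if
\be
  \ln J=r\Tr\psi(X)
\label{trivial}
\ee
for some noncommutative series $\psi$ independent of $r$. This includes $J=1$.
It is also the sense in which the rational parameterization has unit Jacobian.

\medskip
\noindent{\bf Theorem 3.} {\it Suppose that, for a matrix formula, one of the
two kinetic terms has order at most $\ell<\infty$ for all $r$. Then
{\rm (a)} $Q$ is a polynomial of degree at most $\ell-1$;
{\rm (b)} $\ell\ge5$;
{\rm (c)} the Jacobian is not trivial.}
\medskip

We prove (a) here, and (b) and (c) in Appendix \ref{A:formulas}. Three
elementary facts will be used.

First, a matrix formula respects direct sums and orthogonal rotations of
$\C^r$.

Second, different words in the $X_\alpha$ of a given length $j$ are linearly
independent for $r>j$. Indeed, given $\alpha_1\dots\alpha_j$, put
$X_\alpha=\sum_{i:\,\alpha_i=\alpha}(E_{i-1,i}\pm E_{i,i-1})$, where $E_{ik}$
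are matrix units numbered from zero. The $(0,j)$ entry of the given word then
equals one, and that of any other word of length $j$ vanishes.

Third, a polynomial in $Q$ which vanishes after substituting a parameterization
vanishes on all of $\cM$. This holds because $W$ is a formal coordinate system
on the smooth connected variety $\cM$.

Now consider the field $W\oplus W'$ at size $2r$, and the block matrices
\be
  \Xi_\pm=\begin{pmatrix}0&1\\ \pm1&0\end{pmatrix}.
\ee
One finds
\be
  \Tr[\Xi_\pm,Q(W\oplus W')]^2=\pm4\Tr Q(W)Q(W')+\const .
\ee
The matrix $\Xi_+$ is orthogonally equivalent to a diagonal $\vp$, and
$[\Xi_-,Q]$ equals $dQ$ for the variation $[\Xi_-,W\oplus W']$ of the field.
Either hypothesis therefore implies that $\Tr Q(W)Q(W')$ has total degree at
most $\ell$.

Let $Q_j$ be the homogeneous part of $Q$ of degree $j\ge\ell$. Then
$\Tr Q_j(W)Q(W')$ does not depend on $W'$. Thus the matrix $M=Q_j(W)$ defines a
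function $\Tr MQ$ which is constant on $\cM$. This matrix is self-adjoint, and
it is traceless because $\Tr Q$ is constant.

The matrices $M$ with these properties form an invariant subspace of the
traceless self-adjoint matrices, and this subspace does not contain $\Lambda$.
For $\dim\cH\ge4$, the traceless self-adjoint matrices form an irreducible
representation of the orthogonal or symplectic group. Hence $Q_j=0$, and (a)
follows from the independence of words.

Combining (a) with Theorems 1 and 2, we conclude that {\it the minimal order of
either kinetic term among charge-conserving matrix formulas is exactly eight},
even if $Q$ itself is allowed to be an infinite series. By (c), no other matrix
formula of bounded order can dispense with Jacobian vertices such as
(\ref{ghost}).

\section{Discussion}
\label{section-discussion}

We have shown that the orthogonal and symplectic $\sigma$-models are
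perturbatively equivalent to a matrix $\phi^8$ theory with ghosts, and that no
matrix formula turns them into a $\phi^4$ theory. Under charge conservation,
the order eight is optimal. The condition $n,m\ge2$ in Theorem 2 is necessary:
for $n=1$ the gradient term in Theorem 1 is at most quartic, and the case $m=1$
follows by exchanging the sectors.

This settles the existence of charge-conserving polynomial parameterizations in
all ten symmetry classes. The classes A, C and D have quartic actions
\cite{IS08}, and two more classes are treated above. In the remaining five, the
field is an invertible matrix $g=1+W+\dots$, and $W$ has nonzero diagonal
components. Charge conservation makes $g$ diagonal whenever $W$ is diagonal. If
both $g$ and $g^{-1}$ were polynomial, these diagonal entries would be
constant, contradicting $g=1+W+\dots$.

Two questions remain open. The first is the exact minimal order without charge
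conservation. For matrix formulas with $\dim\cH_{\rm int}=4$, we have only
proven that it lies between five and eight. If one gives up both charge
conservation and the requirement of a matrix formula, the bound eight fails:
Appendix \ref{A:six} gives coordinates in which $S_\nabla$ has order at most
six. The second question is nonperturbative. We have not determined whether
some integration domain for $b$ and $\bar b$ makes Eq.~(\ref{main}) exact, as
is the case for Eq.~(\ref{DM}) \cite{IS08,MH}.

\appendix

\section{The gradient term and the Jacobian}
\label{A:Jacobian}

Put $x=W_+/2$, $y=W_-/2$ and $\omega=[x,dx]/2$. There are no matrices of grades
$\pm3$, so for $U=e^ye^x$ we have
\be
  dU\,U^{-1}=dy+\tfrac12[y,dy]+e^{\ad_y}(dx+\omega).
\ee
The components of grades $1$ and $-1$ are
\be
  j_+=dx+[y,\omega],\qquad
  j_-=dy+\tfrac12\ad_y^2dx+\tfrac16\ad_y^3\omega .
\ee
Only these contribute to $dQ=U^{-1}[\Lambda,dU\,U^{-1}]U$, which equals
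$2U^{-1}\Lambda(j_++j_-)U$. Consequently,
\be
  S_\nabla=-8\Tr j_+j_-
  =-8\Tr\Bigl\{dx\,dy-\tfrac12[y,dx]^2-\omega[y,dy]
  -\tfrac23\,\omega\ad_y^3dx-\tfrac16(\ad_y^2\omega)^2\Bigr\}.
\label{gradient}
\ee
In terms of $j_\pm$ the metric has constant coefficients. Hence $J$ is the
determinant of the map $(dx,dy)\mapsto(j_+,j_-)$. This map is block triangular,
with diagonal blocks $1+\frac12\ad_y\ad_x$ and $1$, which gives Eq.~(\ref{J}).

Now let $n=1$, so that the matrices of grade $2$ (or $-2$) form a
one-dimensional space. For the symmetric form they are self-adjoint, whereas
$\omega^t=-\omega$. Thus $\omega=0$, and Eq.~(\ref{gradient}) has order at most
four. For the antisymmetric form they are anti-self-adjoint, whereas $W_-^2$ is
self-adjoint. Thus $W_-^2=0$, the matrix $Q$ is at most linear in $W_-$, and
the counting of Section \ref{section-eight} gives order at most $2+2$.

\section{Obstructions for polynomial matrix formulas}
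\label{A:formulas}

\subsection{Absence of cubic formulas}

By Theorem 3(a), part (b) follows if no matrix formula has degree at most
three. Suppose that such a formula exists. We first find a block of $Q$ which
is an affine function of the fields.

Let $\cC_j$ be the span of the coefficients of degree $j$ in
Eq.~(\ref{formula}). Since $Q^t=Q$, each $\cC_j$ is closed under taking
adjoints. The words of lengths six, five and four in $Q^2=1$ give
\begin{subequations}
\begin{gather}
  C_{\alpha\beta\gamma}C_{\delta\epsilon\zeta}=0,
\label{w6}\\
  C_{\alpha\beta}C_{\gamma\delta\epsilon}
  +C_{\alpha\beta\gamma}C_{\delta\epsilon}=0,
\label{w5}\\
  C_{\alpha}C_{\beta\gamma\delta}+C_{\alpha\beta}C_{\gamma\delta}
  +C_{\alpha\beta\gamma}C_{\delta}=0 .
\label{w4}
\end{gather}
\end{subequations}
Let $L_1\subset\cH_{\rm int}$ be the sum of the images of the matrices in
$\cC_3$. Their common kernel is then $L_1^\perp$. Equation (\ref{w6}) gives
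$L_1\subset L_1^\perp$. Equation (\ref{w5}) gives $\cC_2L_1\subset L_1$ and, by
taking adjoints, $\cC_2L_1^\perp\subset L_1^\perp$. Equation (\ref{w4}) gives
$\cC_2\cC_2L_1^\perp\subset L_1$.

The subspace $L_2=L_1+\cC_2L_1^\perp$ is therefore isotropic. Indeed, it lies
in $L_1^\perp$, and $(Cv,C'v')=(v,C^tC'v')=0$ for $C,C'\in\cC_2$ and
$v,v'\in L_1^\perp$. Extend $L_2$ to a maximal isotropic subspace $L$. Since
$L\subset L_1^\perp$, we have $\cC_3L=0$ and $\cC_2L\subset L$. On the maximal
isotropic subspace $\cL=L\otimes\C^r$ of $\cH$, the bilinear form
\be
  u(v,v')=(v,Qv'),\qquad v,v'\in\cL,
\ee
thus receives no contribution from the quadratic and cubic terms of $Q$. It is
an affine function of $W$.

The form $u$ has the same symmetry as the form on $\cH$, and every
nondegenerate form with this symmetry occurs on $\cM$. To see this, choose an
isotropic complement $\cL'$, which is dual to $\cL$. Let $Q$ map $\cL$ to
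$\cL'$ according to $u$, and $\cL'$ to $\cL$ by the inverse map. This $Q$ is a
traceless self-adjoint involution. It follows that no nonzero affine function
of $u$ vanishes on $\cM$. Hence the affine map $W\mapsto u$ is onto the space
of all forms with this symmetry. Its differential is then onto at every point,
and there is a field $W_0$ at which $u=0$.

At $W_0$, the involution $Q$ maps $\cL$ into $\cL^\perp=\cL$. So $\cL$ splits
into two eigenspaces of $Q$, and for $r\ge3$ one of them contains independent
vectors $v$ and $v'$. Because $dQ$ anticommutes with $Q$, and different
eigenspaces of $Q$ are orthogonal,
\be
  du(v,v')=(v,dQ\,v')=0
\ee
for every $dW$. The differential is not onto at $W_0$, and this contradiction
proves (b).

\subsection{Nontriviality of the Jacobian}

Suppose that a polynomial matrix formula satisfies Eq.~(\ref{trivial}). We show
that it is one-to-one on a dense open set, and then that this is impossible.
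The first step adapts the doubling argument behind Pascoe's inverse function
theorem for noncommutative maps \cite{Pascoe}.

Let $J_r$ be the Jacobian at size $r$. Its square is a polynomial, and $dQ$ is
injective on the Zariski-open set $\Omega_r=\{J_r^2\ne0\}$, which contains
$W=0$. Equation (\ref{trivial}) implies the polynomial identity
\be
  J_{2r}^2(W\oplus W')=J_r^4(W)\,J_r^4(W').
\ee
Thus $W\oplus W'\in\Omega_{2r}$ whenever $W,W'\in\Omega_r$. If in addition
$Q(W)=Q(W')$, then $\Xi_-$ commutes with $Q(W\oplus W')$. The variation
$[\Xi_-,W\oplus W']$ then lies in the kernel of $dQ$ and must vanish, which
means that $W=W'$. So $Q$ is one-to-one on $\Omega_r$.

When the form on $\cH$ is symmetric, no polynomial parameterization is
one-to-one on a nonempty Zariski-open set $\Omega$. Let $k$ be the rank of
$P=(1+Q)/2$. The image of $P$ has two unit volume elements
$\pm o\in\bigwedge^k\cH$, and the pairs $(Q,o)$ form an unbranched double cover
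$\widetilde\cM$ of $\cM$. A product of two reflections, one in each eigenspace
of $Q$, has determinant one and reverses $o$. Hence the connected group
${\rm SO}(\cH)$ acts transitively on $\widetilde\cM$, and $\widetilde\cM$ is
irreducible.

The space of fields is simply connected, so $o(W)$ can be chosen as an entire
function. It is a polynomial, since $o\otimes o$ is identified by the form with
the polynomial $\bigwedge^kP$. The map $W\mapsto(Q,o)$ is locally invertible at
zero. By Chevalley's theorem on images of polynomial maps, the image of
$\Omega$ contains a nonempty Zariski-open subset of $\widetilde\cM$. By
irreducibility, this subset meets its own image under $o\mapsto-o$. We thus
obtain two different points of $\Omega$ with the same $Q$.

When the form on $\cH$ is antisymmetric, take $r=4$ and identify $\C^4$ with
$\C^2\otimes\C^2$, each factor carrying an antisymmetric form. Restrict to the
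fields $W=\widetilde W\otimes1$, where $\widetilde W$ acts on
$\cH_{\rm int}\otimes\C^2$. Equation (\ref{formula}) gives
$Q=\widetilde Q(\widetilde W)\otimes1$. The form on $\cH_{\rm int}\otimes\C^2$
is symmetric, and $\widetilde Q$ is a polynomial parameterization which is
one-to-one on a Zariski-open neighborhood of zero. This has just been excluded,
and (c) is proven.

\section{Coordinates of order six without charge conservation}
\label{A:six}

Let the form be antisymmetric, $n=m$, and $k=2n$, so that $\dim\cM=k^2$. Use a
basis in which the form is
$\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, with $k\times k$
blocks. Let $\epsilon$ be the standard antisymmetric $k\times k$ matrix, with
$\epsilon^2=-1$. For symmetric $k\times k$ matrices $s$ and $s'$, put
\be
  Q'=\begin{pmatrix}1&0\\ s&1\end{pmatrix}
     \begin{pmatrix}0&-\epsilon\\ \epsilon&0\end{pmatrix}
     \begin{pmatrix}1&0\\ -s&1\end{pmatrix},\qquad
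  x=\begin{pmatrix}0&s'\\0&0\end{pmatrix},\qquad
  Q=e^xQ'e^{-x}\in\cM .
\ee
The matrix $Q'$ is quadratic in $s$, so $S_\nabla=\Tr(dQ'+[dx,Q'])^2$ has order
at most six.

The lower-left block of $Q$ is $u=\epsilon+s\epsilon s$. A generic
antisymmetric matrix can be reduced to $2\times2$ blocks by a congruence
preserving $\epsilon$. Each block is reached by taking $s$ proportional to the
unit matrix on it. Hence $u$ ranges over a dense set of antisymmetric matrices.
For invertible $u$, varying $s'$ keeps $u$ fixed and shifts the upper-left
block of $Q$ by $s'u$, which is injective in $s'$. The image of the map
$(s,s')\mapsto Q$ therefore has dimension $k(k-1)/2+k(k+1)/2=k^2$.

Choose a point where the differential has rank $k^2$, and restrict $(s,s')$ to
an affine subspace through it complementary to the kernel. After a constant
rotation of $Q$ and an affine change of variables, this gives a
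parameterization (\ref{param}) in which $S_\nabla$ has order at most six.

\end{document}
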